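# Mixing Probabilistic Forecasts Within a Factor $O(\ln^3 N)$ of the Optimal Regret on Every Forecast Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic weather models are numerous and closely related, yet guarantees for mixing $N$ of them online, such as $O(N\ln T)$ regret in the continuous ranked probability score (CRPS), assume the worst possible forecasts. We compare instead with the minimax regret $V$ of a learner who is shown all future forecasts in advance. For outcomes in a bounded interval and immediate feedback, we prove non-constructively that one online strategy has regret at most $48(3+\ln N)^3\,V$ against the best mixture, on every sequence and at every horizon. Among purely multiplicative guarantees the exponent $3$ is optimal. We also give explicit algorithms whose regret is governed by the volumes of the faces of the simplex spanned by the experts. For binary forecasts with probabilities in $[1/4,3/4]$, one of them is within a factor $O(\ln^{2/3}N)$ of $V$, which is again optimal, and a polynomial-time variant is within $O(\ln N)$.

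## 1 Introduction

Weather forecasts now come from many numerical and learned models, and their best combination has to be learned as observations arrive. Dhanuka et al. [1] showed that, under the CRPS on $[a,b]$, an online aggregator can stay within $\frac{(b-a)(N-1)}{2}\ln T+O(1)$ of the best fixed mixture of $N$ forecasters. They remark that their estimates are worst-case and should improve when the experts have structure.

Such structure is the rule. Models share training data, a learned combiner is built from the other experts, and an ensemble occupies a small part of $[a,b]$. One could prove a separate bound for each of these features. We ask for all such bounds at once.

Let $V(\mathbf F)$ be the minimax regret of a learner who receives the whole forecast sequence $\mathbf F$, but no observations, before the first round. Every valid regret bound that depends only on the forecasts is at least $V(\mathbf F)$. The question is how much is lost by having to discover the structure of $\mathbf F$ online.

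**Key Contributions:**

1. **One strategy for every sequence.** There exists an online strategy with regret $O(\ln^3N)\,V(\mathbf F)$. The factor does not depend on the horizon or on $b-a$, and there is no additive term.
2. **A matching lower bound.** No guarantee of this form has a factor below a constant times $\ln^3N/(\ln\ln N)^{13}$.
3. **Explicit algorithms.** We bound the regret by a log-volume computed from the experts' pairwise distances. For binary forecasts in $[1/4,3/4]$ this gives the optimal factor $\Theta(\ln^{2/3}N)$, or $O(\ln N)$ in polynomial time.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithms and Section 5 states the theorems. Complete proofs are in the appendices.

## 2 Related Work

**Aggregation under the CRPS:** V'yugin and Trunov [2] proved that the CRPS is mixable, and Korotin et al. [3] extended this to other integral losses. The mixture bound of [1] is a relative of the logarithmic bounds for online least squares [4]. Worst-case rates on $\ell_1$ balls appear in [5].

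**Known designs:** Online and transductive learning have mostly been compared through worst-case values [6, 7]. For a known convex class and Gaussian log loss, Mourtada [8] expresses the minimax regret through intrinsic volumes. For batch estimation over an $\ell_1$ ball with Gaussian noise, Zhang [9] is within a logarithmic factor of minimax on every design. Section 4 is an online analogue of his split into a low-dimensional part and a residual.

**Sequence-optimal regret:** The closest work is that of Foster, Rakhlin and Sridharan [10]. Using martingale decoupling, they attain the empirical Rademacher complexity of suitable norm balls up to logarithmic terms. That benchmark is optimal for absolute and linear losses. Under the CRPS it can be of order $\sqrt T$ when $V$ is of order $\ln T$. Moreover, $V$ depends on how much randomness the forecasts allow in the outcomes, and the simplex is not symmetric. These two features drive the exponent $3$.

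**Borrowed techniques:** We use minimax duality [11], tangent sequences [12], offset chaining [13], the Prod update [14], exponential potentials for load balancing [15], online dictionaries [16], and the random self-reduction of low-degree polynomials [17]. The threshold example in Appendix D adapts the binary-search adversary for isotonic regression [18].

## 3 Problem Formulation

### 3.1 Preliminaries

**Forecasts and loss.** Rescale so that $[a,b]=[0,1]$, which divides all regrets by $b-a$. The CDFs form a compact convex subset $\mathcal K$ of $H=L^2[0,1]$. In round $t$, the $N\ge2$ experts announce $F_{n,t}\in\mathcal K$, the learner outputs $\hat F_t\in\mathcal K$, and $y_t\in[0,1]$ is revealed. With $Y_t=\mathbf 1\{\cdot\ge y_t\}$,
$$\operatorname{CRPS}(F,y_t)=\|F-Y_t\|^2 .$$
If $y_t$ is drawn from $F$, then $\mathbb E Y_t=F$. A *play* is a finite sequence of forecasts and outcomes.

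**Binary forecasts.** A forecast is *binary* if its CDF equals a constant $x$ on $[0,1)$. It is *uncertain* if also $x\in[1/4,3/4]$. Its loss is $x^2-2xo+o$, where $o=1-y$.

With binary experts we may work in the game with loss $(x-o)^2$ and bits $o$. For lower bounds, note that when $o$ is a bit, replacing the learner's CDF by its average cannot increase the loss. For upper bounds, a learner facing fractional $o$ can round the outcomes to independent bits and output the mean prediction of a strategy for bits.

### 3.2 Aggregation algorithms

Let $\Theta$ be the probability simplex and write $X_tp=\sum_np_nF_{n,t}$. An *online strategy* chooses $\hat F_t$ from the past and the current forecasts. Its regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\|\hat F_t-Y_t\|^2-\min_{p\in\Theta}\sum_{t\le T}\|X_tp-Y_t\|^2 .$$
By [2], any $K$ strategies can be merged into one whose loss exceeds that of the best by at most $\frac12\ln K$.

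### 3.3 Problem statement

For a fixed sequence $\mathbf F=(F_{n,t})_{n\le N,\,t\le T}$, define
$$V(\mathbf F)=\inf_{\hat F_1}\sup_{y_1}\cdots\inf_{\hat F_T}\sup_{y_T}\ \mathrm{Reg}_T .$$
The payoff is continuous on compact sets, so measurable strategies suffice here. We seek the smallest $\lambda$ for which a single online strategy guarantees $\mathrm{Reg}_T\le\lambda V(\mathbf F)$ on every play.

## 4 Method

This section describes the explicit algorithms. Throughout, $L=1+\ln N$.

### 4.1 Mixing residuals

Put $f_{n,t}=F_{n,t}-F_{1,t}$ and $\mathbf f_n^t=(f_{n,1},\dots,f_{n,t})\in H^t$. A *filter* for round $t$ is a linear map $U_t:H^{t-1}\to H$ that predicts each expert from its own past. Its *cost* is $c_t=\|U_t\|_{\rm HS}^2$, and its *residuals* are $r_{n,t}=f_{n,t}-U_t\mathbf f_n^{t-1}$. We also allow the filter "skip", with $c_t=1$ and $r_{n,t}=0$. The *load* of expert $n$ is $\ell_{n,t}=\sum_{s\le t}\|r_{n,s}\|^2$.

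Let $\Pi$ be the projection onto $\mathcal K$, and let $\psi(v)=\tanh(\|v\|)\,v/\|v\|$ with $\psi(0)=0$.

**Algorithm 1** (parameter $k>0$). Start with uniform weights $w$ and an empty vector $\mathbf z^0$. In round $t$:

1. Receive the forecasts and choose a filter.
2. If it is "skip", output $F_{1,t}$, set $\mathbf z^t=(\mathbf z^{t-1},Y_t-F_{1,t})$, and end the round.
3. Otherwise set $\bar r_t=k\sum_nw_n\psi(r_{n,t}/k)$ and output $\hat F_t=\Pi(F_{1,t}+U_t\mathbf z^{t-1}+\bar r_t)$.
4. With $e_t=Y_t-\hat F_t$, set $\mathbf z^t=(\mathbf z^{t-1}+U_t^*e_t,\ \hat F_t-F_{1,t})$.
5. Multiply each $w_n$ by $1+\langle e_t,\psi(r_{n,t}/k)\rangle$ and renormalise.

### 4.2 Choosing the filter

Both rules below use a scale $\rho>0$, which Appendix C tunes by doubling.

**Greedy rule.** Take $k=3\rho$. Choose the filter that minimises, to within $1/(2t^2)$,
$$\Psi_t=\frac1{8\rho}\sum_{s\le t}c_s+\frac1N\sum_n\exp\Big(\frac{\ell_{n,t}}{15\rho^2}\Big).$$
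It suffices to compare "skip" with maps from the span of the $\mathbf f_n^{t-1}$ to the span of the $f_{n,t}$. This is a convex problem in at most $N^2$ variables. For ensemble forecasts $\Pi$ is a finite isotonic regression, so a round takes polynomial time.

**Dictionary rule.** For a list $J$ of experts, let $\Phi_t$ and $\varphi_t$ have columns $\mathbf f_j^t/\rho$ and $f_{j,t}/\rho$ for $j\in J$. Set
$$M_t=I+\Phi_t^*\Phi_t,\qquad\Delta_t(J)=\ln\det M_t,\qquad Q_t(n;J)=\langle\mathbf f_n^t,(I+\Phi_t\Phi_t^*)^{-1}\mathbf f_n^t\rangle .$$
The *ridge filter* of $J$ is "skip" if $\Delta_t(J)-\Delta_{t-1}(J)>\ln2$, and $U_t=\varphi_tM_{t-1}^{-1}\Phi_{t-1}^*$ otherwise.

Let $J_0$ be empty. Obtain $J_t$ from $J_{t-1}$ by repeatedly appending an expert with $Q_t(n;J)>3\rho^2$, until none remains. Take $k=4\rho L^{-1/3}$. For each list $S\in[N]^{\lfloor k\rfloor}$, run Algorithm 1 with the ridge filter of the concatenation $J_t+S$, and merge these copies by [2]. This rule is not polynomial-time.

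## 5 Theoretical Analysis

### 5.1 Regret bound for every sequence

**Theorem 1 (Instance-wise regret).** There is an online strategy such that, on every play of every length $T$,
$$\mathrm{Reg}_T\le48(3+\ln N)^3\,V(\mathbf F).$$

*Proof sketch.* Against a random adversary, the posterior mean of the best mixture is a martingale in $\Theta$, and the regret is a sum of one-step gains. Entropy cuts time into $O(\ln N)$ windows in which this martingale moves little. On the realised forecasts, a second adversary replays one window with fresh randomness, scaled by $\theta\asymp1/\ln N$ so as to stay in $\Theta$. It collects a fraction of order $\theta^2$ of that window's gain.

The proof uses only that $\mathcal K$ is a compact convex subset of a Hilbert space whose points are means of random outcomes. Theorem 1 therefore holds, with the same constant, for the CRPS averaged over a finite grid and for the energy score on a compact set.

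### 5.2 Optimality of the exponent

**Theorem 2 (Lower bound).** There is $c>0$ such that, for all large $N$, every online strategy has a play with binary forecasts on which $\mathrm{Reg}_T>0$ and
$$\mathrm{Reg}_T\ge c\,\frac{\ln^3N}{(\ln\ln N)^{13}}\,V(\mathbf F).$$

*Proof sketch.* Experts hold local views of a sparse sequence of events, protected by a polynomial code. A learner who knows the forecasts knows the sequence that generated them. A mixture can profit from other events only by weighting experts that the code later refutes, and that weight can be spent only once.

These plays involve rare events, and their regrets are small relative to $b-a$. Theorem 2 does not exclude a smaller exponent if an additive term proportional to $b-a$ is allowed.

### 5.3 Explicit bounds

As in [1], let $B_{ij}=\sum_t\|F_{i,t}-F_{j,t}\|^2$. This matrix determines the simplex with vertices $\mathbf f_n^T$ up to isometry. Write $\operatorname{vol}_m(S)$ for the $m$-dimensional volume of its face on a set $S$ of $m+1$ experts, and define
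$$\mathcal C=\max_{m\ge1}\ \max_{|S|=m+1}\ m\ln\big(1+\operatorname{vol}_m(S)^{1/m}\big).$$

**Theorem 3 (Volume bound).** On every play, the dictionary rule with doubling has $\mathrm{Reg}_T\le96L^{2/3}\mathcal C$, and the greedy rule with doubling has $\mathrm{Reg}_T\le196L\,\mathcal C$.

For example, suppose all vertices lie within distance $\varrho$ of a $d$-dimensional affine space. The singular values of a face's edge matrix satisfy $\sigma_1\le\sqrt{mT}$ and $\sum_{i>d}\sigma_i\le2m\varrho$. The face contributes at most $\sum_i\ln(1+e\sigma_i/m)$. Hence $\mathcal C\le d\ln(1+e\sqrt T)+2e\varrho$, and the algorithms need to know neither $d$ nor $\varrho$.

**Theorem 4 (Uncertain binary forecasts).** There is $c>0$ such that $V(\mathbf F)\ge c\,\mathcal C$ for every sequence of uncertain binary forecasts. On such sequences, the smallest achievable factor $\lambda$ is $\Theta(\ln^{2/3}N)$.

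## 6 Conclusion

Not seeing the forecasts in advance costs a factor $(\ln N)^{3+o(1)}$ in general, and $\Theta(\ln^{2/3}N)$ for uncertain binary forecasts. The strategy of Theorem 1 is non-constructive, and we do not know an efficient version. We also do not know whether the exponent $2/3$ can be reached in polynomial time. Delayed verification and experiments are outside the scope of this work.

## References

[1] S. Dhanuka et al. AdaWeather: Adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663, 2026.

[2] V. V'yugin, V. Trunov. Online learning with continuous ranked probability score. arXiv:1902.10173, 2019.

[3] A. Korotin, V. V'yugin, E. Burnaev. Mixability of integral losses. arXiv:1912.07048, 2019.

[4] V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.

[5] S. Gerchinovitz, J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. arXiv:1105.4042, 2011.

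[6] S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.

[7] V. Raman, S. Xie, S. Zhou. Transductive and learning-augmented online regression. arXiv:2510.03917, 2025.

[8] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[9] L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Statist.*, 2013.

[10] D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. COLT, 2017.

[11] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[12] V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.

[13] A. Rakhlin, K. Sridharan. Online nonparametric regression. COLT, 2014.

[14] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

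[15] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

[16] Y. Engel, S. Mannor, R. Meir. The kernel recursive least-squares algorithm. *IEEE Trans. Signal Process.*, 2004.

[17] D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS, 1990.

[18] W. Kotłowski, W. Koolen, A. Malek. Online isotonic regression. COLT, 2016.

[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Proof of the Instance-wise Regret Bound

**Lemma 5.** Let $(\mathcal G_t)_{t\le T+1}$ be a filtration with conditional expectations $\mathbb E_t$. Let $X_t$ be $\mathcal G_t$-measurable, let $Y_t$ be $\mathcal G_{t+1}$-measurable, and let $(p_t)$ be a martingale in $\Theta$. Put $m_t=\mathbb E_tY_t$, $d_t=p_{t+1}-p_t$ and
$$\gamma_t=2\,\mathbb E_t\langle Y_t,X_td_t\rangle-\mathbb E_t\sum_{s\le t}\|X_sd_t\|^2-\|m_t-X_tp_t\|^2 .$$
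Then $\mathbb E\sum_t\big(\|Y_t-m_t\|^2-\|Y_t-X_tp_{T+1}\|^2\big)=\mathbb E\sum_t\gamma_t$.

Now fix a distribution on finitely many plays. Pad them to a common length $T$ with $X_t=0$ and $Y_t=0$. Let $\mathcal G_t$ record everything visible before the prediction in round $t$, including whether the play has ended. Let $p_{T+1}$ be a best mixture for the play, and put $p_t=\mathbb E_tp_{T+1}$. Then $\gamma_t=0$ in padded rounds.

Define
$$\kappa_{t,n}=\mathbb E_t\Big[p_{t+1,n}\ln\frac{p_{t+1,n}}{p_{t,n}}\Big]\ge0,\qquad\beta_n(s,t)=\max_{s\le u\le t}p_{u,n}+\sum_{s\le u<t}\kappa_{u,n},$$
with $\kappa_{t,n}=0$ if $p_{t,n}=0$. Set $\tau_1=1$. Let $\tau_{j+1}$ be the first $t\in(\tau_j,T]$ with $\|\beta(\tau_j,t)\|_1>4$, or $T+1$ if there is none. The $j$th *window* is $[\tau_j,\tau_{j+1})$, and $v_j$ is the sum of $\max(\gamma_t,0)$ over it.

**Lemma 6.** $\mathbb E\sum_jv_j\le(3+\frac32\ln N)\,\mathbb E\max_jv_j$.

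**Lemma 7.** On every play of positive probability, $\max_jv_j\le32(3+\ln N)^2\,V(\mathbf F)$.

*Proof of Theorem 1.* Let $\lambda=48(3+\ln N)^3$. By the three lemmas, the strategy $\hat F_t=m_t$ satisfies $\mathbb E[\mathrm{Reg}-\lambda V]\le0$ under the fixed distribution.

A strategy is a point of a product of copies of $\mathcal K$, one for each history. This product is convex, and it is compact by Tychonoff's theorem. On each play, $\mathrm{Reg}-\lambda V$ is a convex continuous function of the strategy. The minimax theorem therefore gives, for every finite set of plays, a strategy with $\mathrm{Reg}\le\lambda V$ on all of them. These constraints are closed, so by compactness one strategy satisfies them on all plays. ∎

*Proof of Lemma 5.* The $t$th summand equals
$$2\langle Y_t-m_t,X_tp_{T+1}-m_t\rangle-\|X_tp_{T+1}-m_t\|^2 .$$
The first term has expectation $2\mathbb E\langle Y_t,X_td_t\rangle$. By orthogonality of martingale increments, the squared norm has expectation $\mathbb E\|X_tp_t-m_t\|^2+\sum_{u\ge t}\mathbb E\|X_td_u\|^2$. Sum over $t$ and exchange the order of summation. ∎

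*Proof of Lemma 6.* For a nonnegative martingale $Z$ with final value $Z_*$, Doob's $L\log L$ inequality states that
$$\mathbb E\max_tZ_t\le\tfrac e{e-1}\big(Z_0+\mathbb E[Z_*\ln(Z_*/Z_0)]\big).$$
Let $\mathsf H$ be Shannon entropy, so that $\sum_n\kappa_{t,n}=\mathbb E_t[\mathsf H(p_t)-\mathsf H(p_{t+1})]$. Apply the inequality to each coordinate between $\tau_j$ and $\tau_{j+1}$. On $\{\tau_j\le T\}$ this gives
$$4\,\mathbb P_{\tau_j}(\tau_{j+1}\le T)\le\mathbb E_{\tau_j}\|\beta(\tau_j,\tau_{j+1})\|_1\le2+3\,\mathbb E_{\tau_j}[\mathsf H(p_{\tau_j})-\mathsf H(p_{\tau_{j+1}})].$$
Let $R_i=\#\{j\ge i:\tau_j\le T\}$. Summing over $j\ge i$ gives $4(\mathbb E_{\tau_i}R_i-1)\le2\mathbb E_{\tau_i}R_i+3\ln N$. Hence $\mathbb E_{\tau_i}R_i\le2+\frac32\ln N$.

Put $v_0^*=0$ and $v_i^*=\max_{j\le i}v_j$, which is $\mathcal G_{\tau_{i+1}}$-measurable. Then
$$\sum_jv_j\le\sum_i(v_i^*-v_{i-1}^*)(1+R_{i+1}).$$
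Conditioning the $i$th term on $\mathcal G_{\tau_{i+1}}$ proves the lemma. ∎

*Proof of Lemma 7.* Fix the play and one of its windows $[s_0,s_1]$. All of $X_t,p_t,m_t,\gamma_t$ are now constants. Write $\beta=\beta(s_0,s_1)$, so that $1\le\|\beta\|_1\le4$. Let $W$ be the set of rounds in the window with $\gamma_t>0$, and let $\theta=1/(4(3+\ln N))$.

We build a random adversary for the fixed sequence $\mathbf F$, together with a martingale $q_t$ that starts at $q_1=\beta/\|\beta\|_1$. In each round $t\in W$, draw an independent pair $(Y_t',d_t')$ from the conditional law of $(Y_t,d_t)$ given $\mathcal G_t$ at the fixed play. Call $t$ *active* if $t\in W$ and $q_t\ge\theta p_t$ coordinatewise.

- In an active round, set $q_{t+1}=q_t+\theta d_t'$ and draw the outcome from the CDF $X_t(q_t-\theta p_t)+\theta Y_t'$.
- In any other round, set $q_{t+1}=q_t$ and draw the outcome from $X_tq_t$.

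In an active round $q_{t+1}\ge\theta(p_t+d_t')\ge0$, so $q_t$ is a martingale in $\Theta$. Apply Lemma 5 to this new process. In an active round each of its three terms is exactly $\theta^2$ times the corresponding term of $\gamma_t$. In other rounds all three vanish. No learner does better in expectation than the conditional mean, so
$$V(\mathbf F)\ge\theta^2\sum_{t\in W}\gamma_t\,\mathbb P(t\text{ is active}).$$

It remains to show that all of $W$ is active with probability at least $1/2$. Let $g(x)=e^{-x}-1+x$. Comparing second derivatives gives $g(x)\le(1+x)\ln(1+x)-x$ for $x\ge-1$. Convexity gives $g(ux)\le ug(x)$ for $u\in[0,1]$. With $x=d'_{t,n}/p_{t,n}$ and $u=p_{t,n}/\beta_n$, we obtain
$$\mathbb E\exp(-d'_{t,n}/\beta_n)\le1+\kappa_{t,n}/\beta_n .$$
Coordinates with $p_{t,n}=0$ do not move.

Put $S_t=\sum_{u\in W,\,u<t}d_u'$. For $t\le s_1$, the submartingale $\exp(-S_{t,n}/\beta_n)$ has mean at most $e$. By the maximal inequality and a union bound over $n$, with probability at least $1-1/e$ we have $S_t\ge-(2+\ln N)\beta$ for all $t\le s_1$. On this event, induction over $t\in W$ gives
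$$q_t=q_1+\theta S_t\ge\beta/4-\theta(2+\ln N)\beta=\theta\beta\ge\theta p_t .$$
So every round of $W$ is active, and $V(\mathbf F)\ge\frac12\theta^2\sum_{t\in W}\gamma_t$. ∎

## Appendix B: Proof of the Lower Bound

We work with bits and call the outcome $o=1$ an *event*. Let $\phi$ be a linear functional of $p$, rescaled so that $|\phi|\le1$ on $\Theta$. Given a large integer $k$, a *probe* of $\phi$ is a block of $k^{10}-k^7$ rounds in which each mixture $p$ forecasts $k^{-4}(1+\phi(p))$.

**Lemma 8.** A learner can predict during a probe, and then output a number $\hat\phi$, so that its regret in the probe against every $p$ is at most $7/k-\frac{k^2}2(\phi(p)-\hat\phi)^2$.

Let $r$ be a large power of two, and set $\delta=r^{-10}$ and $R=r^{12}/4$.

**Lemma 9.** For some $D=O(r\ln^2r)$ and $q=O(\ln^2r)$, there are sets $S_1,\dots,S_R\subset\{0,1\}^D$ of density $r^{-2}$ with two properties. Any $r+1$ of them are independent under the uniform measure. Each indicator $\mathbf 1_{S_t}$ is given by an integer polynomial $P_t$ of degree less than $q$.

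*Proof of Theorem 2.*

**The experts.** Fix a prime $\ell\in(r^2,2r^2)$. A *pattern* is a set $\sigma\subset[R]$ with $|\sigma|\le r^2/2$. Write $P_\sigma=\sum_{t\in\sigma}P_t$, viewed over $\mathbb F_\ell$. A *schedule* $\omega=(\omega_1,\dots,\omega_r)$ consists of one pattern for each of $r$ stages.

For $(u,v)\in\{0,1\}^D\times\mathbb F_\ell^D$, the *view* of $\omega$ at $(u,v)$ records, for each stage $j$:

- the first hit $a_j=\min\{t\in\omega_j:u\in S_t\}$, or $\infty$ if there is none;
- the $q$ values $P_{\omega_j}(u+xv)$ for $x=1,\dots,q$.

The experts are all triples $(u,v,\text{view})$ that arise from some schedule. Their number is at most $(2\ell)^D\big((R+1)\ell^q\big)^r=\exp(O(r\ln^3r))$. Let $p^\omega$ be the law of the triple given by $\omega$ when $(u,v)$ is uniform.

**The forecasts.** Fix $\omega$ and a stage $j$. Let $\mathcal A_j$ be the set of experts whose records for the stages before $j$ agree with the view of $\omega$. For a mixture $p$, let $p^u$ be $2^D$ times its restriction to the experts in $\mathcal A_j$ with first label $u$.

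For $t\in[R]$, let $Z_t=S_t\setminus\bigcup_{s\in\omega_j,\,s<t}S_s$. By pairwise independence, $Z_t$ has density at least $1/(2r^2)$. Put $z_{t,u}(p)=p^u\{a_j=t\}$, and let $z_t(p)$ be its average over $u\in Z_t$. Then
$$\sum_tz_t(p)\le2r^2.\tag{1}$$
For a pattern $\sigma$, let $W_u^\sigma(p)$ be the $p^u$-integral of the number of $x\in[q]$ at which the expert's stage-$j$ value differs from $P_\sigma(u+xv)$.

Stage $j$ begins with probes of $W^\sigma_u-W^\sigma_0$ for all $u$ and $\sigma$. Then, for $t=1,\dots,R$, it probes $z_t-z_{t,u}$ for all $u\in Z_t$ and plays one *main round*, in which $p$ forecasts $\delta z_t(p)$. This defines a sequence $\mathbf F^\omega$. The forecasts up to main round $(j,t)$ depend only on the part of $\omega$ before $(j,t)$.

Every probed functional vanishes at $p^\omega$. Indeed, $z_{t,u}(p^\omega)=\mathbf 1\{t\in\omega_j\}$ for $u\in Z_t$. Also $W_u^\sigma(p^\omega)$ does not depend on $u$, because each $u+xv$ is uniform on $\mathbb F_\ell^D$.

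**Online regret.** In probe rounds, draw events with probability $k^{-4}$. This is the forecast of $p^\omega$, so the expected regret to $p^\omega$ there is nonnegative. In main rounds, draw events with probability $\delta$ until the stage has $r^2/2$ of them, and none afterwards. Let $\omega_j$ be the set of these events.

In a main round $p^\omega$ forecasts $\delta o$. Before the cap is reached, the expected regret is therefore at least $\delta(1-\delta)-\delta(1-\delta)^2=\delta^2(1-\delta)$. Afterwards it is nonnegative. Since $\delta R=r^2/4$, the cap is reached with probability at most $1/2$. Hence every online strategy has a play with
$$\mathrm{Reg}\ge\tfrac12rR\,\delta^2(1-\delta)\ge r^3\delta/16.\tag{2}$$

**A learner who knows $\omega$.** We show that $V(\mathbf F^\omega)\le41q^2\delta$ for large $r$ and then large $k$. The outcomes are now arbitrary. The learner uses Lemma 8 in probes.

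Fix a comparator $p$. If some estimate errs by more than $k^{-1/2}$, the total regret to $p$ is negative for large $k$. So assume that all estimates are accurate. They enter only through inequality (3) and the value $z_t-\zeta_t$ below. We may therefore compute with exact values, at a cost that tends to zero as $k\to\infty$, uniformly in $p$.

Consider stage $j$ and put $\Lambda_j=p(\mathcal A_j\setminus\mathcal A_{j+1})$, so that $\sum_j\Lambda_j\le1$. Write $W_u=W_u^{\omega_j}(p)$. Its average over $u$ is at most $q\Lambda_j$. At least half of the points $u$ lie in no $S_t$ with $t\in\omega_j$. Among them, the learner selects the set $G$ of the $2^D/4$ points with smallest $W_u$, using the probed differences. By Markov's inequality, $W_u\le4q\Lambda_j$ on $G$.

For $u\in G$ we have $P_{\omega_j}(u)=0$. An expert with label $u$ and $a_j<\infty$ comes from a pattern $\sigma$ with $P_\sigma(u)\ne0$ in $\mathbb F_\ell$. The polynomial $x\mapsto(P_\sigma-P_{\omega_j})(u+xv)$ is then nonzero and of degree less than $q$. So it is nonzero at some $x\in[q]$. Therefore
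$$\sum_tz_{t,u}(p)\le W_u\le4q\Lambda_j\qquad(u\in G).\tag{3}$$

The learner maintains a *batch* of fewer than $r$ main rounds, initially empty. Let $Q$ be the intersection of their sets $S_s$. Call main round $t$ *ordinary* if the density of $G$ in $Q\cap S_t$ is at least its density in $Q$ minus $1/(8r)$. An ordinary round with an event joins the batch. When the batch reaches size $r$, a new one starts. Every batch thus has a common point in $G$, since the density stays at least $1/8$. Let $K$ be the number of ordinary events in the stage.

Within $Q$, the remaining sets $S_t$ are pairwise independent. If $\eta_t$ is the change in density on intersecting with $S_t$, Bessel's inequality gives $\sum_tr^{-2}\eta_t^2\le1/4$. So each state of the batch has at most $16r^4$ rounds that are not ordinary. In those rounds the learner predicts $2r^2\delta$, which by (1) is at least the forecast of $p$. Their total regret is at most
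$$16r^4(K+1)(2r^2\delta)^2=64(K+1)\delta/r^2 .$$

For an ordinary round, let $\zeta_t=\min_{u\in Z_t}z_{t,u}(p)$. The probes reveal $z_t-\zeta_t=\max_u(z_t-z_{t,u})\ge0$. The learner predicts $\delta(z_t-\zeta_t)+h_t$, clipped to $[0,1]$. Here $h_t=(K_t+1)/(2R)$, and $K_t$ counts the earlier ordinary events of the stage. The regret in this round is at most
$$h_t^2-2o_th_t+2\delta z_th_t+2\delta o_t\zeta_t .$$
The first two terms sum to at most $(1-K^2)/(4R)$. By (1), the third sums to at most $8\delta^2(K+1)$. Applying (3) at the common point of each batch gives $\sum_to_t\zeta_t\le4q\Lambda_j(K/r+1)$.

The regret in the main rounds of the stage is therefore at most
$$\frac{1-K^2}{4R}+\frac{72\delta}{r^2}(K+1)+8q\delta\Lambda_j\Big(\frac Kr+1\Big)\le40q^2\delta\Lambda_j+O(\delta/r^2).$$
The last step uses $Kx-K^2/(4R)\le Rx^2$ and $\delta R=r^2/4$. Summing over the $r$ stages gives $V(\mathbf F^\omega)\le41q^2\delta$.

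Together with (2), the ratio is at least of order $r^3/\ln^4r$. Given $N$, take $r\asymp\ln N/(\ln\ln N)^3$ and duplicate experts as needed. ∎

*Proof of Lemma 8.* Before round $i$, predict the minimiser $x_i$ of $k^7x^2+\sum_{s<i}(o_s-x)^2$. The minimum value grows in that round by $\frac{n}{n+1}(o_i-x_i)^2$, where $n=k^7+i-1$. So the learner's loss is at most $(1+k^{-7})A$, where $A$ is the final minimum.

Let $\hat x$ be the final minimiser. Evaluating at $0$ gives $A\le\sum_io_i=k^{10}\hat x$. The regret against a constant $x\in[0,2k^{-4}]$ is thus at most
$$k^3\hat x+k^7x^2-k^{10}(x-\hat x)^2\le7/k-\tfrac12k^{10}(x-\hat x)^2,$$
because $k^3(\hat x-x)\le\frac12k^{10}(x-\hat x)^2+\frac12k^{-4}$. Set $\hat\phi=k^4\hat x-1$. ∎

*Proof of Lemma 9.* Let $c=2\log_2r$, $w=\lceil\log_2(2cR)\rceil$ and $D=4c(r+1)w$. Draw $cR$ vectors in $\mathbb F_2^D$, each a sum of $w$ independent uniform unit vectors.

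A given set of $i\le c(r+1)$ of them sums to zero only if its $iw$ unit vectors pair off. This has probability at most $(iw/D)^{iw/2}\le2^{-iw}$. Since $\sum_{i=1}^{c(r+1)}(cR\,2^{-w})^i<1$, some choice makes any $c(r+1)$ of the vectors linearly independent.

Split the vectors into $R$ groups of $c$. Let $S_t$ be the set on which all parities of group $t$ equal $1$. Its indicator depends on at most $cw$ bits, so $q=cw+1$ works. ∎

## Appendix C: Proof of the Volume Bound

**Lemma 10.** For any filters, the regret of Algorithm 1 against $p$ is at most $\sum_tc_t+2k\ln N+\frac1k\sum_np_n\ell_{n,T}$.

**Lemma 11.** The ridge filter of $J$ satisfies $c_t\le2(\Delta_t(J)-\Delta_{t-1}(J))$ and $\|r_{n,t}\|^2\le2(Q_t(n;J)-Q_{t-1}(n;J))$.

**Lemma 12.** If $\rho\ge\mathcal C$, then $|J_T|\le3\rho$, and $\Delta_T(J_T+S)\le4\rho+|S|$ for every list $S$.

*Proof of Theorem 3.* First assume that $\rho\ge\mathcal C$.

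**Dictionary rule.** Fix the play and $p$. Draw $n$ and the entries of $S$ independently from $p$. Appending to a list cannot decrease $\Delta$, so Lemmas 11 and 12 bound the total cost of copy $S$ by $8\rho+2k$. Lemma 11 also gives
$$\ell_{n,T}\le6\rho^2+2\sum_t\big[Q_{t-1}(n;J_{t-1}+S)-Q_{t-1}(n;J_t+S)\big].$$

Consider one step of round $t$ that appends $j$ to a list $J\supseteq J_{t-1}$. With $\Phi_{t-1}$ formed from $J$, set
$$g_i=\rho^{-1}(I+\Phi_{t-1}\Phi_{t-1}^*)^{-1/2}\mathbf f_i^{t-1}.$$
These vectors do not depend on $S$ or $n$, and $\|g_i\|^2\le3$. Put $A=I+\sum_{i\in S}g_ig_i^*$ and $A_+=A+g_ng_n^*$.

By the Sherman–Morrison formula, used twice, the step lowers $Q_{t-1}(n;J+S)$ by at most
$$\rho^2\langle g_n,A^{-1}g_j\rangle^2\le16\rho^2\langle g_n,A_+^{-1}g_j\rangle^2 .$$
The index $n$ is exchangeable with the entries of $S$. So the expectation of the right side is
$$\frac{16\rho^2}{|S|+1}\,\mathbb E\langle g_j,A_+^{-1}(A_+-I)A_+^{-1}g_j\rangle\le\frac{12\rho^2}k,$$
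using $(x-1)/x^2\le1/4$. There are at most $3\rho$ steps, so $\mathbb E\ell_{n,T}\le6\rho^2+72\rho^3/k$.

Some $S$ does at least as well as this average, and merging costs at most $\frac k2\ln N$. By Lemma 10, the regret is at most
$$8\rho+\tfrac52kL+6\rho^2/k+72\rho^3/k^2\le24\rho L^{2/3}.$$

**Greedy rule.** Compare with the ridge filter of the fixed list $J_T$. It has total cost at most $8\rho$ and all loads at most $6\rho^2$. Its residuals $r^*$ therefore satisfy, for each $n$,
$$\sum_t\big(e^{\|r^*_{n,t}\|^2/(15\rho^2)}-1\big)\le e^{0.4}-1<\tfrac12 .$$
Bound each greedy increment of $\Psi$ by the increment that this filter would cause, plus $1/(2t^2)$. Loads are nondecreasing, so $\Psi_T\le1+1+1+\Psi_T/2$, that is, $\Psi_T\le6$.

Whenever $\Psi_T\le6$, the total cost is at most $40\rho$ and all loads are at most $15\rho^2\ln(6N)$. Lemma 10 then bounds the regret by $49\rho L$.

**Doubling.** Copy the experts until they first disagree. Deleting rounds projects the simplex, so it cannot increase $\mathcal C$.

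For the dictionary rule, let $\rho$ be the least integer power of two that is at least the current $\mathcal C$, counting the present forecasts. Restart whenever $\rho$ changes.

For the greedy rule, start at the first disagreement with $\rho=\ln(1+\max_{i,j}\|F_{i,t}-F_{j,t}\|)\le\mathcal C$. Whenever the chosen filter would make $\Psi_t>6$, double $\rho$ and restart from that round. This can happen only while $\rho<\mathcal C$.

In both cases the values of $\rho$ sum to at most $4\mathcal C$. ∎

*Proof of Lemma 10.* Let $\mathbf y^t=(Y_s-F_{1,s})_{s\le t}$ and $\xi_t=\mathbf y^t-\mathbf z^t$. Write $\mathbf f_p^t$ and $r_{p,t}$ for $p$-averages. The quantity
$$D_t=2\langle\xi_t,\mathbf y^t-\mathbf f_p^t\rangle-\|\xi_t\|^2$$
is at most $\|\mathbf y^t-\mathbf f_p^t\|^2$, which is the loss of $p$.

In a skipped round $D_t=D_{t-1}$, and the learner loses at most $1=c_t$. Otherwise $\xi_t=(\xi_{t-1}-U_t^*e_t,\ e_t)$. Let $\tilde F_t$ be the forecast before projection. Expanding,
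$$D_t-D_{t-1}=2\langle e_t,Y_t-\tilde F_t\rangle-2\langle e_t,r_{p,t}-\bar r_t\rangle-\|U_t^*e_t\|^2-\|e_t\|^2 .$$
The projection gives $\langle e_t,Y_t-\tilde F_t\rangle\ge\|e_t\|^2$, and $\|e_t\|\le1$. So the regret is at most $\sum_tc_t+2\sum_t\langle e_t,r_{p,t}-\bar r_t\rangle$, where the second sum runs over rounds that are not skipped.

For $\|e_t\|\le1$, convexity of the exponential gives $\exp\langle e_t,v\rangle\le\cosh(\|v\|)\,(1+\langle e_t,\psi(v)\rangle)$. Also $\ln\cosh x\le x^2/2$. The normaliser in step 5 is $1+\langle e_t,\bar r_t\rangle/k$. Since the final weight of expert $n$ is at most $1$,
$$\sum_t\langle e_t,r_{n,t}-\bar r_t\rangle\le k\ln N+\frac{\ell_{n,T}}{2k}.$$
Average this over $p$. ∎

*Proof of Lemma 11.* Let $\Sigma=\varphi_tM_{t-1}^{-1}\varphi_t^*$. Then $\epsilon=\Delta_t-\Delta_{t-1}=\ln\det(I+\Sigma)$. We also have $Q_t=\min_u\big(\|\mathbf f_n^t-\Phi_tu\|^2+\|u\|^2\big)$, which is nondecreasing in $t$. If $\epsilon>\ln2$, both claims are immediate.

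Otherwise $\operatorname{tr}\Sigma\le e^\epsilon-1\le\min(1,2\epsilon)$. The first claim follows from $U_tU_t^*\preceq\Sigma$. Completing the square gives $Q_t-Q_{t-1}=\langle r_{n,t},(I+\Sigma)^{-1}r_{n,t}\rangle$, which yields the second. ∎

*Proof of Lemma 12.* Every $m$-face has $\operatorname{vol}_m^{1/m}\le e^{\rho/m}-1\le(\rho/m)e^{\rho/m}$. A nonzero principal $m\times m$ minor of $\Phi_T^*\Phi_T$ equals $(m!\operatorname{vol}_m/\rho^m)^2$ for a face through expert $1$. It is therefore at most $e^{2\rho}$. Summing the minors gives $\Delta_T(J)\le|J|\ln2+2\rho$ for every list $J$.

Each step of the dictionary rule multiplies the determinant by $1+Q_t/\rho^2>4$, and new rounds never decrease it. Hence $|J_T|\ln2\le2\rho$, and both claims follow. ∎

## Appendix D: Proof for Uncertain Binary Forecasts

*Proof of Theorem 4.*

**Two points.** Let $\mu\pm u\in[1/4,3/4]^T$ with $s=\|u\|\le1/4$. Draw independent bits $o_t$ with means $\mu_t$. The variable $Z=\langle o-\mu,u\rangle$ has $\mathbb EZ^2\ge3s^2/16$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb E|Z|\ge s/4$. The expected regret against the better of $\mu\pm u$ is therefore at least
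$$2\,\mathbb E|Z|-s^2\ge s/4.\tag{4}$$

**A face.** Take an $m$-face of volume $x^m$. Draw $\mu$ uniformly from it, and then bits with means $\mu_t$. On $[1/4,3/4]$, squared distance is at least $\frac3{16}$ times the Bernoulli relative entropy. So the expected regret is at least $\frac3{16}I(\mu;o)$.

Projecting $o$ onto the affine hull of the face estimates $\mu$ with mean squared error at most $m/4$. The Gaussian maximum-entropy bound gives $I(\mu;o)\ge m\ln x-\frac m2\ln(\pi e/2)$. Hence
$$V\ge\tfrac3{16}\,m\ln(x/3).\tag{5}$$

Now take the face that attains $\mathcal C$. If $x\ge6$, then (5) gives $V\ge c\,\mathcal C$. Otherwise use $\mathcal C\le mx$. Order the $m$ edges at one vertex greedily, by largest distance from the span of the earlier ones. These distances are nonincreasing and have product $m!\,x^m$. So the first $j$ edges span a face with $\operatorname{vol}_j^{1/j}\ge mx/(ej)$.

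If $mx\ge6e$, apply (5) to this face with $j=\lfloor mx/(6e)\rfloor$. If $mx<6e$, apply (4) on the first edge with $s=\min(mx/(2e),1/4)$. In every case $V\ge c\,\mathcal C$, and Theorem 3 gives $\lambda=O(\ln^{2/3}N)$.

**The exponent $2/3$ is necessary.** Choose integers $m,h\ge1$ with $m2^h\le N$ and $h\asymp\ln N$. On a query $x\in[N]$, let expert $n$ forecast $\frac14+\frac12\mathbf 1\{n\le x\}$. The comparator will mix uniformly one expert from each of $m$ consecutive blocks of size $2^h$.

In each block, locate that expert by binary search, repeating each query $m^2$ times. The two possible values of the comparator at a query differ by $1/(2m)$. Draw outcomes at their midpoint, and keep the half that fits better. By (4) with $s=1/4$, the expected regret is at least $mh/16$ after $T=m^3h$ rounds.

It remains to show that $V=O(T^{1/3})=O(mh^{1/3})$ for every fixed query sequence. Let $\mathcal F\subset\mathbb R^T$ be the set of mixture forecasts. Its elements are bounded monotone functions of the query, so its log covering number at radius $s$ is $O(\sqrt T/s)$ [19, Theorem 2.7.5].

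By the minimax theorem, $V$ is the supremum over laws of $o$ of
$$\mathbb E\sup_{f\in\mathcal F}\big[2\langle o-\mu,f-\mu\rangle-\|f-\mu\|^2\big],$$
where $\mu_t$ is the conditional mean of $o_t$. Let $f_0$ be the point nearest to $f$ in a minimal $s$-net. The bracket is at most
$$\Big[2\langle o-\mu,f_0-\mu\rangle-\tfrac12\|f_0-\mu\|^2\Big]+s^2+2\langle o-\mu,f-f_0\rangle .$$
By Hoeffding's lemma, the exponential of the first term has mean at most $1$ for each $f_0$. Its maximum over the net therefore has mean $O(\sqrt T/s)$. The process $f\mapsto\langle o-\mu,f\rangle$ is sub-Gaussian by Azuma's inequality, so Dudley's bound makes the last term $O(T^{1/4}\sqrt s)$ in expectation.

Taking $s=T^{1/6}$ gives $V=O(T^{1/3})$. Hence $\lambda=\Omega(h^{2/3})=\Omega(\ln^{2/3}N)$. ∎
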